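\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\id}{\mathrm{id}}

\title{Intrinsic and extrinsic deep networks on manifolds\\ adapt optimally to unknown symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Ohn, Gupta and Lin bounded the risk of least squares over extrinsic and intrinsic deep neural networks (eDNNs and iDNNs) by $n^{-2\beta/(2\beta+d)}\log^3n$, for $\beta$-H\"older regression on a compact $d$-dimensional manifold $M$. We show that the same network classes, with a size penalty, pay only for the quotient of $M$ by the symmetries of the regression function. Let a compact Lie group act smoothly on $M$, and let the regression function be invariant under a closed subgroup $G$. The risk is then at most a constant times
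\[
\inf_{h}\big\{h^{2\beta}+N_G(h)/n\big\}+n^{-1+\alpha}\qquad\text{for every }\alpha>0,
\]
where $N_G(h)$ is the packing number of $M/G$. The estimators know neither the action, nor $G$, nor $\beta$. The constant does not depend on $G$, so $G$ may vary with $n$. We also prove that the first term is the minimax rate when $G$ is known, again uniformly in $G$. For trivial $G$ the bound removes the factor $\log^3n$. For groups with orbits of positive dimension or of polynomially growing size, it improves the power of $n$.
\end{abstract}

\section{Introduction}

The statistical theory of deep learning now describes regression of smooth functions quite precisely. Least squares over ReLU networks attains the minimax rate up to logarithms \citep{sh20}, and the exponent depends only on the intrinsic dimension $d$ of the inputs \citep{sh19,chen,nakada}. Recent work has reduced the logarithms. Nagler and Langer \citep{nl} obtain the rate $(\log n/n)^{2\beta/(2\beta+d)}$ on low-dimensional sets. Nagler \citep{nagler}, extending Ou and B\"olcskei \citep{ou}, obtains the rate without logarithms on a cube.

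Directions, landmark shapes and covariance matrices lie on manifolds of known geometry. For such data, Fang, Ohn, Gupta and Lin \citep{fang} proposed extrinsic deep neural networks (eDNNs), whose input is an equivariant embedding, and intrinsic deep neural networks (iDNNs), whose inputs are normal coordinates. Their main results, Theorems 2 and 4 of \citep{fang}, give the risk bound $n^{-2\beta/(2\beta+d)}\log^3n$ for both. These manifolds carry large groups of transformations, and a regression function may be invariant under some of them. Neither that bound nor the sharper ones above reflect such invariance.

The aim of this paper is to replace the complexity of the manifold by that of the orbit space, without building any symmetry into the networks. The contributions are the following: (1) we show that an eDNN of logarithmic depth with parameters in $[-1,1]$ approximates a $G$-invariant function at a cost set by the packing number of $M/G$, uniformly over all closed subgroups $G$ of a compact group; (2) we deduce a risk bound with no logarithmic loss for one estimator that does not depend on the group, which also covers approximate symmetries and sums of functions with different symmetries; (3) we prove a matching lower bound for known $G$, also uniform in $G$; and (4) we obtain the same upper bounds for iDNNs, even with a single tangent space.

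Section \ref{sec:e} treats eDNNs and contains the lower bound. Section \ref{sec:i} treats iDNNs. Section \ref{sec:ex} computes the rates on the three families of manifolds considered in \citep{fang}, and Section \ref{sec:d} discusses limitations.

\section{Extrinsic deep neural networks (eDNNs) under unknown symmetry}
\label{sec:e}

\subsection{eDNNs, equivariant embeddings and orbit spaces}

Let $M$ be a compact connected smooth manifold without boundary, of dimension $d\ge1$, and let $J:M\to\R^D$ be a smooth embedding. A DNN of depth $L$ is a map
\[
A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1,
\]
with affine maps $A_l$ and the coordinatewise activation $\sigma(z)=\max(z,0)$. Its \emph{size}, or sparsity, is its number of nonzero weights and biases. Let $\cF(L,P,S,B)$ consist of the DNNs of depth $L$, width at most $P$, size at most $S$ and parameters in $[-B,B]$. The eDNN class of \citep{fang} is
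\[
\cF_{eDNN}(L,P,S,B)=\{\tilde f\circ J:\tilde f\in\cF(L,P,S,B)\}.
\]
Below, \emph{network} always means a DNN with $B=1$. After idle neurons are deleted, the width is at most the size.

Let $H$ be any compact Lie group acting smoothly on $M$. By the Mostow--Palais theorem \citep{mostow,palais}, there are an orthogonal representation of $H$ on some $\R^q$ and a smooth embedding $\iota:M\to\R^q$ with $\iota(gx)=g\iota(x)$ for all $g\in H$. If $J$ is itself equivariant, we can take $\iota=J$ after a linear change of coordinates. The group $H$ and the map $\iota$ enter only the analysis. Write $B_R$ for the closed Euclidean ball of radius $R$ about $0$, and scale $\iota$ so that $X:=\iota(M)\subset B_{1/4}$.

For a group $\Gamma$ of Euclidean isometries, let
\[
\Delta_\Gamma(z,z')=\inf_{g\in\Gamma}|gz-z'|
\]
be the distance between orbits. A set is \emph{$h$-separated} if its pairwise distances are at least $h$.

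\begin{definition}
Let $G$ be a closed subgroup of $H$ and let $\beta,K>0$. We denote by $N_G(h)$ the largest cardinality of an $h$-separated subset of $(X,\Delta_G)$, and set
\[
\rho_n(G)=\inf_{0<h\le1}\Big\{h^{2\beta}+\frac{N_G(h)}n\Big\}.
\]
The class $\cC_G$ consists of the $G$-invariant functions $f:M\to[-1,1]$ of the form $f=F_0\circ J$, where $F_0$ has $\beta$-H\"older norm at most $K$ on $\R^D$.
\end{definition}

The H\"older norm is the sum of the sup norms of the derivatives of order less than $\beta$ and of the $(\beta-\lceil\beta\rceil+1)$-H\"older seminorms of those of order $\lceil\beta\rceil-1$. Using $\lfloor\beta\rfloor$ derivatives when $\beta$ is an integer changes none of the results. For trivial $G$, the class $\cC_G$ is that of \citep[Theorem 2]{fang}. Since $N_G(h)\lesssim h^{-d}$, we always have
\begin{equation}\label{eq:worst}
\rho_n(G)\lesssim n^{-2\beta/(2\beta+d)}.
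\end{equation}

We fix an arbitrary $\alpha\in(0,1)$. Unless stated otherwise, constants may depend on $M$, $J$, the action of $H$, $\iota$, $\beta$, $K$, $\alpha$, and the noise and penalty constants introduced later. \emph{They do not depend on $G$, $h$, $n$, the target function or the input distribution.}

\begin{remark}
For a known group, the gain from invariance in kernel regression was studied by Bietti, Venturi and Bruna \citep{bietti} and by Tahmasebi and Jegelka \citep{tj}. The latter identify the roles of the dimension and the volume of $M/G$. Christie and Aston \citep{ca} estimate an unknown symmetry inside a given group and symmetrize a base estimator, obtaining the exponent of the quotient dimension. Siegel et al.\ \citep{siegel} give network approximation rates for specific symmetries such as permutations and rigid motions. Thus the exponent for a fixed group is not new, and for trivial $G$ the absence of logarithms is to be expected from \citep{nagler}. What we add is the exact order of the risk at each sample size, uniformly over all subgroups, and its attainment by ordinary networks that are given no group at all.
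\end{remark}

\begin{remark}
Writing an invariant function in terms of invariant polynomials loses smoothness, as $|x|^\beta=(x^2)^{\beta/2}$ shows. Our networks instead move the input along its orbit. This is a multiscale form of folding \citep{montufar} and of canonicalization \citep{kaba}. The proof also uses the coding of Taylor polynomials by increments \citep{kt}, two-scale approximation \citep{yarotsky}, bit extraction \citep{bartlett} with a Cantor-type encoding \citep{ss}, and the tabulation of all small subproblems \citep{four}. The products of nets in Lemma \ref{lem:types} resemble those in the Solovay--Kitaev algorithm \citep{dn}.
\end{remark}

\subsection{Approximation analysis for eDNNs}

We begin with two geometric lemmas.

\begin{lemma}\label{lem:pack}
Let $R\ge1$ and $h>0$.
(a) An $h$-separated subset of a $\Delta_G$-ball of radius $Rh$ has at most $(2R+1)^q$ points.
(b) $N_G(Rh)\le1+3N_G(h)/R$.
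\end{lemma}

\begin{proof}
(a) Move each point along its orbit into the Euclidean ball with the same center and radius. The moved points are $h$-separated in $\R^q$, and we compare volumes.

(b) We may assume $R>3$ and $N_G(Rh)\ge2$. Take an $Rh$-separated set of maximal cardinality. For each of its points $t$, the function $\Delta_G(t,\cdot)$ takes every value in $[0,Rh]$ on the connected set $X$. Choose points at distances $0,h,\dots,\lfloor R/3\rfloor h$ from each $t$. Together they form an $h$-separated set with at least $N_G(Rh)R/3$ points.
\end{proof}

The second lemma says that, at finite resolution, there are very few local orbit geometries. It is the reason why no logarithm is lost uniformly in $G$.

\begin{lemma}\label{lem:types}
For $0<\delta<1/2$, the groups of isometries of $\R^q$ can be sorted into at most $\exp(C\log^2(1/\delta))$ classes, so that $|\Delta_\Gamma-\Delta_{\Gamma'}|\le\delta$ on $B_7\times B_7$ whenever $\Gamma$ and $\Gamma'$ are in the same class.
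\end{lemma}

\begin{proof}
Give the affine maps of $\R^q$ the norm $\|g\|=\max_{u\in B_7}|gu|$. Composition on the left with an isometry preserves distances in this norm. For $u,v\in B_7$, only elements with $|gu-v|\le14$ matter in $\Delta_\Gamma(u,v)$, and these satisfy $\|g-\id\|\le42$.

Put $e_i=42\cdot2^{-i}$, and let $k$ be minimal with $e_k\le\delta/2$. For $0\le i<k$, let $\cD_i$ be a maximal $e_{i+1}$-separated subset of $\{g\in\Gamma:\|g-\id\|\le e_i\}$. Comparing volumes gives $|\cD_i|\le5^{q(q+1)}$. If $g\in\Gamma$ and $\|g-\id\|\le e_0$, some $g_0\in\cD_0$ satisfies $\|g_0^{-1}g-\id\|\le e_1$. Repeating this, we find $g_i\in\cD_i$ with
\[
\|g-g_0g_1\cdots g_{k-1}\|\le\delta/2.
\]

Define the class of $\Gamma$ by the lists $\cD_0,\dots,\cD_{k-1}$, with all coefficients rounded to precision $c\delta/k$. There are at most $(Ck/\delta)^{Ck}$ classes. If $\Gamma'$ is in the same class, there are $g_i'\in\Gamma'$ with $\|g_i-g_i'\|\le Cc\delta/k$. Each product $g_{i+1}\cdots g_{k-1}$ is within $\sum_je_j\le84$ of the identity, so it maps $B_7$ into $B_{91}$. Replacing the factors one at a time from the left therefore gives
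\[
\|g_0\cdots g_{k-1}-g'_0\cdots g'_{k-1}\|\le C\sum_i\|g_i-g_i'\|\le\delta/2
\]
when $c$ is small. Hence $\Delta_{\Gamma'}\le\Delta_\Gamma+\delta$ on $B_7\times B_7$. The reverse inequality follows by symmetry.
\end{proof}

The identity $z=\sigma(z)-\sigma(-z)$ lets us compose networks and run them in parallel, with sizes adding up to a constant factor. Carrying one scalar through one layer costs $O(1)$ parameters. We need two further building blocks, and call the first a \emph{switch}.

\begin{lemma}\label{lem:blocks}
Fix $A\ge1$ and a dimension $p$, and let $0<h\le1/2$.

(a) Let $Q_1,\dots,Q_m\subset\Omega:=[-h^{-A},h^{-A}]^p$ be closed axis-parallel boxes, possibly degenerate, at pairwise distance at least $h^A$. Let $l_1,\dots,l_m$ be affine functions with coefficients bounded by $h^{-A}$. There is a network of depth $O(1)$ and size $O(m+h^{-\alpha})$ that equals $l_i$ on $Q_i$, and vanishes at the points of $\Omega$ at distance at least $h^A$ from all the boxes.

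(b) A fixed $C^\infty$ function on a fixed cube can be approximated uniformly within $h^A$ by a network of depth $O(\log(1/h))$ and size $O(h^{-\alpha})$.
\end{lemma}

\begin{proof}
(a) The $\ell_1$ distance $D_i(z)$ from $z$ to $Q_i$ is a sum of $2p$ ReLU units. For a sufficiently large $\Lambda=h^{-O(1)}$, the function
\[
\sum_{i=1}^m\big[\sigma(l_i(z)-\Lambda D_i(z))-\sigma(-l_i(z)-\Lambda D_i(z))\big]
\]
has the required values. It has two hidden layers and $O(m)$ parameters, all bounded by $\Lambda$. Divide the weights by $\Lambda$ and the biases of the $j$th affine map by $\Lambda^j$. This gives a network computing the same function divided by $\Lambda^3$. By copying $\sigma(\pm z)$ and summing the copies, two layers with $O(h^{-\alpha})$ parameters multiply a scalar $z$ by any given factor in $[0,h^{-\alpha}]$. A bounded number of such steps restores the factor $\Lambda^3$.

(b) By \citep[Theorem 5]{sh20}, a $\gamma$-H\"older function on $[0,1]^p$ is approximated uniformly within $O(W2^{-m}+W^{-\gamma/p})$ by a network of depth $O(m)$ and size $O(Wm)$, for all $m\ge1$ and all large $W$. Rescale the cube, and take $W\asymp h^{-\alpha/2}$, $\gamma$ large, and $m$ a large multiple of $\log(1/h)$.
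\end{proof}

The main construction takes place in $\R^q$.

\begin{proposition}\label{prop:core}
Let $F:\R^q\to\R$ be $G$-invariant with $\beta$-H\"older norm $O(1)$. Let $0<h\le1/2$, and let $\mu$ be a measure of mass at most one on $X^h=\{z:\operatorname{dist}(z,X)\le h\}$. There is a network of depth $L$ and size $S$, with
\begin{equation}\label{eq:size}
L\lesssim\log\frac1h,\qquad S\lesssim\frac{N_G(h)}{\log^2(1/h)}+h^{-\alpha},
\end{equation}
that is within $O(h^\beta)$ of $F$ outside a set of $\mu$-measure $O(h^{2\beta})$.
\end{proposition}

\begin{proof}
We may assume that $h=2^{-b}$ for a large integer $b$. Set
\[
\lambda=2^k\in[b^2,2b^2),\qquad s=\lambda h,\qquad r=\lambda s,\qquad\delta=\lambda^{-2\max(\beta,1)}.
\]
Several times we apply a switch to cubes of a grid. Each time, we first shrink the cubes about their centers by the factor $1-h^{2\beta+1}$, and discard the inputs that reach the removed margins. By averaging over translations, we can position the grid so that the discarded inputs have $\mu$-measure $O(h^{2\beta+1})$. At most $b+1$ grids are used, chosen one after another, so the total discarded measure is $O(h^{2\beta})$. All other inputs are processed exactly by the switches.

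\medskip\noindent\emph{Step 1: folding.}
For $0\le j\le b-k$, let $\cT_j$ be a maximal $2^{-j}$-separated subset of $(X,\Delta_G)$. From the input $z\in X^h$ we compute points $y_j\in Gz$ and $t_j\in\cT_j$ with $|y_j-t_j|\le3\cdot2^{-j}$. Start with $y_0=z$ and any $t_0\in\cT_0$. Every $y_j$ lies in $X^h$, because this set is invariant.

To pass from $j$ to $j+1$, take a grid of cubes of diameter $2^{-j-1}$. Only $O(|\cT_j|)$ cubes $Q$ contain a point of $X^h$ within $3\cdot2^{-j}$ of $\cT_j$. Such a point has $\Delta_G$-distance at most $h+2^{-j-1}\le2^{-j}$ from some $t_Q\in\cT_{j+1}$. Hence some $g_Q\in G$ maps all of $Q$ to within $3\cdot2^{-j-1}$ of $t_Q$. Switches compute $(y_{j+1},t_{j+1})=(g_Qy_j,t_Q)$ for $y_j\in Q$.

This takes depth $O(b)$. By Lemma \ref{lem:pack}(b), the total number of boxes is at most a constant times
\begin{equation}\label{eq:fold}
\sum_{j=0}^{b-k}N_G(2^{-j})\lesssim b+N_G(h)/b^2.
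\end{equation}
Write $\cT=\cT_{b-k}$. We let the last switches output $t=t_{b-k}$ and $u=(y_{b-k}-t)/s$. Then $F(z)=F(t+su)$ and $u\in B_3$. Moreover, $u$ is within $1/\lambda$ of
\[
X_t=\{v\in B_4:t+sv\in X\}.
\]

\medskip\noindent\emph{Step 2: an invariant coarse part.}
Let $\bar F$ be the convolution of $F$, at scale $r$, with a smooth compactly supported radial kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Then $\bar F$ is $G$-invariant with $\beta$-H\"older norm $O(1)$. Taylor's theorem gives
\[
\|\partial^\nu(F-\bar F)\|_\infty\lesssim r^{\beta-|\nu|}\quad(|\nu|<\beta),
\qquad
\|\partial^\nu\bar F\|_\infty\lesssim r^{\beta-|\nu|}\quad(\beta\le|\nu|\le\lceil2\beta\rceil).
\]
Let $p_t$ be the Taylor polynomial of degree $\lceil2\beta\rceil-1$ of $u\mapsto\bar F(t+su)$ at $0$. Its coefficients are $O(1)$, and its error on $B_3$ is $O(r^\beta\lambda^{-2\beta})=O(h^\beta)$. With $R_t(u)=s^{-\beta}(F-\bar F)(t+su)$, we obtain
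\begin{equation}\label{eq:split}
F(t+su)=p_t(u)+s^\beta R_t(u)+O(h^\beta),\qquad u\in B_3.
\end{equation}
The top-order H\"older seminorms of $R_t$ are $O(1)$, and its derivatives of order less than $\beta$ are $O(\lambda^\beta)$. It is invariant under the compact group $\Gamma_t$ of isometries $u\mapsto(g(t+su)-t)/s$, $g\in G$. Write $\Delta_t=\Delta_{\Gamma_t}$. It follows that
\begin{equation}\label{eq:mod}
\Delta_t(u,v)\le\delta\quad\Longrightarrow\quad|R_t(u)-R_t(v)|\lesssim\lambda^\beta\delta^{\min(\beta,1)}=\lambda^{-\beta}.
\end{equation}

\medskip\noindent\emph{Step 3: types.}
Since $X$ is a compact smooth submanifold, $X_t$ is within Hausdorff distance $O(s)=o(1/\lambda)$ of the disc $T_tX\cap B_4$. Combine a net of the Grassmannian with Lemma \ref{lem:types}. This sorts $\cT$ into at most $\exp(C\log^2\lambda)=h^{-o(1)}$ \emph{types}, such that for $t,t'$ of the same type
\[
|\Delta_t-\Delta_{t'}|\le\delta\ \text{ on }B_7\times B_7,\qquad\operatorname{dist}_{\rm Hausdorff}(X_t,X_{t'})\le1/\lambda.
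\]
Number the types consecutively, and let $\theta(t)$ be the type of $t$.

For $0\le i\le k$, let $n_i(t)$ be the largest cardinality of a $2^{-i}$-separated subset of $(X_t,\Delta_t)$. Let $Z$ be a maximal $2^{-i}s$-separated subset of $(X,\Delta_G)$. By Lemma \ref{lem:pack}(a),
\[
n_i(t)\lesssim\#\{z\in Z:\Delta_G(z,t)\le5s\}.
\]
By the same lemma, each $z$ is counted for $O(1)$ points $t\in\cT$. Lemma \ref{lem:pack}(b) now gives
\begin{equation}\label{eq:bits}
\sum_{t\in\cT}\Big(k+\sum_{i=0}^kn_i(t)\Big)\lesssim kN_G(s)+\sum_{i=0}^kN_G(2^{-i}s)\lesssim k+N_G(h).
\end{equation}

\medskip\noindent\emph{Step 4: coding the residuals.}
Fix a type $\theta$, and let $t^*$ minimize $\sum_in_i(t)$ within it. Let $U_\theta$ be the set of points of $B_3$ within $2/\lambda$ of $X_{t^*}$. Every pair $(t,u)$ from Step 1 with $\theta(t)=\theta$ has $u\in U_\theta$.

For $0\le i\le k$, choose a maximal $2^{-i}$-separated subset $Y_i$ of $(X_{t^*},\Delta_{t^*})$. For $i=1,\dots,k$ in turn, move each point of $Y_i$ along its $\Gamma_{t^*}$-orbit to within Euclidean distance $2^{1-i}$ of an already moved point of $Y_{i-1}$, which we call its parent. For $u\in U_\theta$, choose $\pi(u)\in\Gamma_{t^*}u$ and $v_k(u)\in Y_k$ with $|\pi(u)-v_k(u)|\le3\cdot2^{-k}$. The ancestors $v_i(u)\in Y_i$ of $v_k(u)$ satisfy
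\[
|\pi(u)-v_i(u)|\le3\cdot2^{-i}.
\]
In particular $\pi(u)\in B_7$. All these choices depend only on $\theta$.

Now let $t$ be any point of type $\theta$. Since $\Delta_{t^*}(u,\pi(u))=0$, we have $\Delta_t(u,\pi(u))\le\delta$. By \eqref{eq:mod},
\[
R_t(u)=R_t(\pi(u))+O(\lambda^{-\beta}).
\]
For $v\in Y_i$, let $T_v$ be the Taylor polynomial of $R_t$ at $v$ of degree $\lceil\beta\rceil-1$, and put
\[
e_{i,v,\nu}(w)=2^{-i\beta}\big(2^i(w-v)\big)^\nu,\qquad|\nu|<\beta.
\]
Define recursively
\[
\tilde T_v=\tilde T_{v'}+\sum_\nu c_{i,v,\nu}\,e_{i,v,\nu},
\]
where $v'$ is the parent of $v$, and $\tilde T_{v'}=0$ if $i=0$. The $c_{i,v,\nu}$ are integers, chosen so that $T_v-\tilde T_v$ has coefficients in $[-1/2,1/2]$ in the basis $(e_{i,v,\nu})_\nu$.

For $i=0$ these integers are $O(\lambda^\beta)$, and $|Y_0|=O(1)$. For $i\ge1$, both $T_v-T_{v'}$ and $T_{v'}-\tilde T_{v'}$ are $O(2^{-i\beta})$ on the ball of radius $2^{-i}$ about $v$. Equivalence of norms on polynomials of bounded degree then gives $c_{i,v,\nu}=O(1)$. Finally,
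\[
R_t(\pi(u))=\tilde T_{v_k(u)}(\pi(u))+O(\lambda^{-\beta})
=\sum_{i=0}^k\sum_\nu c_{i,v_i(u),\nu}\,e_{i,v_i(u),\nu}(\pi(u))+O(\lambda^{-\beta}).
\]
Write each integer as a difference of two binary numbers. We obtain bits $a_{t,l}\in\{0,1\}$, and functions $\varphi_{\theta,l}=O(\lambda^\beta)$ that depend only on the type, such that
\begin{equation}\label{eq:code}
R_t(u)=\sum_{l=1}^{m_\theta}a_{t,l}\,\varphi_{\theta,l}(u)+O(\lambda^{-\beta})\quad(u\in U_\theta),
\qquad m_\theta\lesssim k+\sum_{i=0}^kn_i(t^*).
\end{equation}
Here $m_\theta\lesssim\lambda^q=b^{O(1)}$. By the choice of $t^*$ and \eqref{eq:bits},
\begin{equation}\label{eq:total}
\sum_{t\in\cT}m_{\theta(t)}\lesssim k+N_G(h).
\end{equation}

\medskip\noindent\emph{Step 5: storing and reading the bits.}
Let $w=\lfloor\alpha b\rfloor$ and $W=2^w$. Cut each string $(a_{t,l})_l$ into words of $wb$ bits, padding with zeros. Regard a word as $b$ digits $\xi_1,\dots,\xi_b\in\{0,\dots,W-1\}$, and encode it as
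\[
\zeta=\sum_{i=1}^b2\xi_i(2W)^{-i}.
\]
For each word position, one switch maps $t$ to the corresponding $\zeta$. Its boxes are the points $t$ that have a word in this position, and it returns $0$ at the other points of $\cT$. By \eqref{eq:total}, these switches together have
\begin{equation}\label{eq:words}
\sum_{t\in\cT}\Big\lceil\frac{m_{\theta(t)}}{wb}\Big\rceil\lesssim N_G(s)+\frac{k+N_G(h)}{b^2}\lesssim1+\frac{N_G(h)}{b^2}
\end{equation}
boxes.

The number $\zeta$ lies in the interval $[\xi_1/W,\ \xi_1/W+1/(2W)]$, and these $W\le h^{-\alpha}$ intervals are $1/(2W)$ apart. Switches therefore compute the bits of $\xi_1$ and the number $2W\zeta-2\xi_1$, which encodes the remaining digits. After $b$ rounds, all the bits $a_{t,l}$ are available, with $a_{t,l}=0$ for $l>m_{\theta(t)}$. A bounded number of further switches, each with $|\cT|$ boxes, return $\theta(t)$ and the coefficients of $p_t$.

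\medskip\noindent\emph{Step 6: the output.}
Take a grid of cubes of diameter $\delta$ for the variable $u$. For each type $\theta$ and each cube $Q$ meeting $U_\theta$, fix $u_{\theta,Q}\in Q\cap U_\theta$. For each $l$, apply a switch to $(a_{t,l},\theta(t),u)$ that takes the value $s^\beta\varphi_{\theta,l}(u_{\theta,Q})$ on $\{1\}\times\{\theta\}\times Q$, for all $\theta$ with $m_\theta\ge l$. It has $h^{-o(1)}$ boxes, and it vanishes when $a_{t,l}=0$. By \eqref{eq:mod} and \eqref{eq:code}, the sum of these outputs is
\[
s^\beta R_t(u)+O(s^\beta\lambda^{-\beta})=s^\beta R_t(u)+O(h^\beta).
\]
The value $p_t(u)$ is a fixed polynomial in $u$ and the coefficients of $p_t$, so Lemma \ref{lem:blocks}(b) computes it within $h^\beta$. By \eqref{eq:split}, the sum of the two parts is $F(z)+O(h^\beta)$.

The total depth is $O(b)$. There are $b^{O(1)}$ switches and $b^{O(1)}$ carried scalars. With \eqref{eq:fold} and \eqref{eq:words}, the size is $O(N_G(h)/b^2+b^{O(1)}h^{-\alpha})$. Running the construction with $\alpha/2$ in place of $\alpha$ gives \eqref{eq:size}.
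\end{proof}

\begin{theorem}\label{thm:eapprox}
Let $G$ be a closed subgroup of $H$, let $f\in\cC_G$, let $P_x$ be a distribution on $M$, and let $0<h\le1/2$. There are $L$ and $S$ satisfying \eqref{eq:size}, and an element of $\cF_{eDNN}(L,S,S,1)$, that is within $O(h^\beta)$ of $f$ outside a set of $P_x$-measure $O(h^{2\beta})$.
\end{theorem}

\begin{proof}
Extend $J\circ\iota^{-1}$ and $\iota\circ J^{-1}$ to smooth compactly supported maps $\Psi:\R^q\to\R^D$ and $\Phi:\R^D\to\R^q$. Write $f=F_0\circ J$ and average over the Haar probability measure of $G$:
\[
F(z)=\int_GF_0(\Psi(gz))\,dg.
\]
Then $F$ is $G$-invariant and $F\circ\iota=f$. Its H\"older norm is $O(1)$ uniformly in $G$, since each $g$ is orthogonal.

By Lemma \ref{lem:blocks}(b), there is a network $\tilde\Phi$ within $h^{\max(\beta,1)}$ of $\Phi$ on $J(M)$. Thus $\tilde\Phi(J(x))\in X^h$ and $F(\tilde\Phi(J(x)))=f(x)+O(h^\beta)$ for all $x\in M$. Apply Proposition \ref{prop:core} with $\mu$ the law of $\tilde\Phi(J(x))$ under $P_x$, and compose the two networks.
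\end{proof}

\subsection{Statistical risk analysis for eDNNs}

We observe $n\ge2$ independent copies $(x_i,y_i)$ of a pair satisfying
\begin{equation}\label{eq:model}
y=f_0(x)+\epsilon,\qquad x\sim P_x,\qquad\E[e^{t\epsilon}\mid x]\le e^{\varsigma^2t^2/2}\quad(t\in\R).
\end{equation}
Here $f_0:M\to[-1,1]$ is measurable and $P_x$ is arbitrary. The risk is $R(\hat f,f_0)=\E\|\hat f-f_0\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2(P_x)$.

Let $\bar\cF_{L,S}$ be the class $\cF_{eDNN}(L,n,S,1)$ with outputs clipped to $[-1,1]$. Clipping is the map $\sigma(z+1)-\sigma(z-1)-1$, so these functions are again eDNNs. We define $\hat f_{eDNN}$ as a measurable minimizer of
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\kappa\,\frac{SL\log n}n
\qquad\text{over }1\le L,S\le n,\quad f\in\bar\cF_{L,S}.
\end{equation}
Selecting the size of a network by a penalty is standard; see, for example, \citep{ohnkim}. The next theorem is our main result.

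\begin{theorem}\label{thm:erisk}
Assume \eqref{eq:model}, and let $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\varsigma$ and $J$. For every smooth action of a compact Lie group $H$ on $M$, all $\beta,K>0$ and all $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\sup_{f_0\in\cC_G}R(\hat f_{eDNN},f_0)\lesssim\rho_n(G)+n^{-1+\alpha},
\end{equation}
uniformly in $n$, $P_x$ and the closed subgroup $G$ of $H$. More generally, for any $f_0$, any closed subgroups $G_1,\dots,G_\ell$ and any $f_j\in\cC_{G_j}$,
\begin{equation}\label{eq:sum}
R(\hat f_{eDNN},f_0)\lesssim\Big\|f_0-\sum_{j=1}^\ell f_j\Big\|_2^2+\sum_{j=1}^\ell\rho_n(G_j)+n^{-1+\alpha},
\end{equation}
where the constant also depends on $\ell$.
\end{theorem}

\begin{proof}
We first derive the usual oracle inequality. For a fixed $f$ with $|f|\le1$, put
\[
Z_f=\sum_{i=1}^n\big[(y_i-f(x_i))^2-\epsilon_i^2\big],\qquad a=\min\Big(\frac12,\frac1{4\varsigma^2}\Big).
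\]
Condition on the inputs, and then use $e^{-t}\le1-t/2$ on $[0,1]$. This gives
\[
\E e^{-aZ_f}\le\big(\E e^{-a(f-f_0)^2(x)/2}\big)^n\le e^{-an\|f-f_0\|_2^2/4}.
\]
For a finite family with weights satisfying $\sum_fe^{-w_f}\le1$, Jensen's inequality then yields
\begin{equation}\label{eq:max}
\E\max_f\big[an\|f-f_0\|_2^2/4-aZ_f-w_f\big]\le0.
\end{equation}

A network of depth $L\le n$ and width $n$ has $n^{O(1)}$ parameter positions. On $J(M)$, its output is $n^{O(L)}$-Lipschitz in the parameters. Choosing the nonzero positions and rounding their values gives a $1/n$-net of $\bar\cF_{L,S}$ in the sup norm, of log-cardinality $O(SL\log n)$ (compare \citep[Lemma 5]{sh20}). Apply \eqref{eq:max} to the union of these nets, with $w_f=C_0SL\log n$, and set $\kappa_0=C_0/a$. Replacing $\hat f_{eDNN}$ by a nearest point of its net changes $Z_f/n$ and $\|f-f_0\|_2^2$ by $O(1/n)$ in expectation. Since $\hat f_{eDNN}$ minimizes \eqref{eq:erm} and $\E Z_f=n\|f-f_0\|_2^2$, we obtain
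\begin{equation}\label{eq:oracle}
R(\hat f_{eDNN},f_0)\le4\min_{L,S}\ \inf_{f\in\bar\cF_{L,S}}\Big\{\|f-f_0\|_2^2+\kappa\frac{SL\log n}n\Big\}+\frac Cn.
\end{equation}

We may assume that $n$ is large. For each $j$, choose $h_j\ge n^{-1/(2\beta)}$ with
\[
h_j^{2\beta}+N_{G_j}(h_j)/n\le4\rho_n(G_j).
\]
This is possible because $N_{G_j}$ is nonincreasing and at least one. By \eqref{eq:worst}, $h_j\lesssim n^{-1/(2\beta+d)}$, so $\log(1/h_j)\asymp\log n$. Apply Theorem \ref{thm:eapprox} to each $f_j$ at scale $h_j$, with $\alpha\min(\beta,1)$ in place of $\alpha$. Add the networks and clip the sum. The resulting function $f$ has $L\lesssim\log n$ and
\[
SL\log n\lesssim\sum_jN_{G_j}(h_j)+n^{\alpha/2}\log^2n\lesssim n\sum_j\rho_n(G_j)+n^\alpha.
\]
In particular $L,S\le n$. Clipping does not increase the pointwise distance to $f_0$, and this distance is at most $2$ on the exceptional sets. Hence
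\[
\|f-f_0\|_2^2\lesssim\Big\|f_0-\sum_jf_j\Big\|_2^2+\sum_jh_j^{2\beta}.
\]
Now \eqref{eq:oracle} gives \eqref{eq:sum}, of which \eqref{eq:main} is a special case.
\end{proof}

\begin{remark}
The penalty serves only to select the architecture. The same proof gives \eqref{eq:main} for the unpenalized empirical risk minimizer over a single clipped class with $L\asymp\log n$ and $S\asymp(n\rho_n(G)+n^\alpha)/\log^2n$, for sufficiently large implied constants. For trivial $G$ and $\alpha<d/(2\beta+d)$, both the sparsity and the risk bound of \citep[Theorem 2]{fang} are divided by $\log^3n$.
\end{remark}

We next show that knowing $G$ would not improve the rate, even for the uniform design. The difficulty is that orbits can have very different sizes, so many points of a packing of $M/G$ might carry almost no volume. The following lemma replaces any packing by one whose orbits are all large. Let $m_G(h)$ be the largest cardinality of an $h$-separated subset, in the Euclidean distance, of a single orbit in $X$.

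\begin{lemma}\label{lem:orbits}
For $0<h\le1$,
\begin{equation}\label{eq:product}
N_G(h)\,m_G(h)\asymp h^{-d}.
\end{equation}
Moreover, there are $N_G(h)$ points $z_i\in X$ with $\Delta_G(z_i,z_j)\ge c_1h$ for $i\ne j$, such that each orbit $Gz_i$ contains a $c_1h$-separated set of $m_G(h)$ points. Here $c_1\in(0,1]$ is a constant.
\end{lemma}

\begin{proof}
Give $X$ the induced Riemannian metric. The group $G$ acts by isometries, and the geodesic distance $d_X$ is comparable to the Euclidean distance. We use Mather's shortening lemma \citep[Corollary 8.2]{villani}. It states that, on a compact Riemannian manifold, any two minimizing constant-speed geodesics $\gamma,\gamma':[0,1]\to X$ with
\begin{equation}\label{eq:mono}
d_X^2(\gamma(0),\gamma(1))+d_X^2(\gamma'(0),\gamma'(1))\le d_X^2(\gamma'(0),\gamma(1))+d_X^2(\gamma(0),\gamma'(1))
\end{equation}
satisfy $\sup_td_X(\gamma(t),\gamma'(t))\le C\,d_X(\gamma(1/2),\gamma'(1/2))$, where $C$ depends only on $X$.

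Write $N=N_G(h)$ and $m=m_G(h)$. Let $w_1,\dots,w_N$ be $h$-separated for $\Delta_G$. Choose a maximal $h$-separated subset of each orbit $Gw_i$. The balls of radius $2h$ about these points cover $X$, so $Nm\gtrsim h^{-d}$.

Let $O$ be an orbit containing $h$-separated points $a_1,\dots,a_m$. Let $\gamma_i$ be a shortest geodesic from $O$ to $w_i$, and put $z_i=\gamma_i(1/2)$. For every $g\in G$, the geodesic $g\gamma_i$ starts at a point of $O$ nearest to its endpoint. Hence every pair $g\gamma_i$, $g'\gamma_j$ satisfies \eqref{eq:mono} term by term, and
\[
|g\gamma_i(0)-g'\gamma_j(0)|+|gw_i-g'w_j|\le c_1^{-1}|gz_i-g'z_j|.
\]
For $i\ne j$, the second term on the left is at least $h$, so $\Delta_G(z_i,z_j)\ge c_1h$. For $i=j$, choose $g_l\in G$ with $g_l\gamma_i(0)=a_l$. The first term shows that $g_1z_i,\dots,g_mz_i$ are $c_1h$-separated. Altogether we have $Nm$ points of $X$ that are $c_1h$-separated, so $Nm\lesssim h^{-d}$.
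\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:model} with $\epsilon\sim N(0,\varsigma^2)$ independent of $x$, where $\varsigma>0$. Suppose that $P_x\ge c_0\operatorname{vol}$ for some $c_0>0$, where $\operatorname{vol}$ is the Riemannian volume induced by $\iota$. Then, for all $n$ and all closed subgroups $G$ of $H$,
\[
\inf_{\hat f}\sup_{f_0\in\cC_G}R(\hat f,f_0)\gtrsim\rho_n(G).
\]
The infimum is over all estimators, including those that use $G$. The constant depends on $c_0$, but not on $G$ or $n$.
\end{theorem}

\begin{proof}
Fix $h\le1$ and take $z_1,\dots,z_N$ from Lemma \ref{lem:orbits}, where $N=N_G(h)$. Put $\varrho=c_1h/3$. Let $\chi:\R^q\to[0,1]$ be smooth and radial, equal to one on $B_{1/2}$ and supported in $B_1$. Let $\mu_i$ be the invariant probability measure on $Gz_i$, and define
\[
\psi_i(z)=\frac1{\mu_i(z_i+B_{\varrho/4})}\int\chi\Big(\frac{z-w}\varrho\Big)\,d\mu_i(w).
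\]
These functions are $G$-invariant and have disjoint supports.

All balls of radius $\varrho/4$ centered on $Gz_i$ have the same $\mu_i$-mass, and $O(1)$ of them cover the part of the orbit inside any ball of radius $\varrho$. Hence $\|\partial^\nu\psi_i\|_\infty\le C_\nu h^{-|\nu|}$ for all $\nu$. Also $\psi_i\ge1$ within distance $\varrho/4$ of $Gz_i$. By Lemma \ref{lem:orbits},
\[
v_i:=\|\psi_i\circ\iota\|_2^2\gtrsim m_G(h)h^d\gtrsim1/N.
\]

Set $a_i=\min(ch^\beta,\varsigma/\sqrt{nv_i})$, and let
\[
f_\omega=\sum_{i=1}^N\omega_ia_i\,\psi_i\circ\iota,\qquad\omega\in\{0,1\}^N.
\]
Recall that $\iota=\Phi\circ J$, with $\Phi$ smooth and compactly supported. The derivative bounds and the disjoint supports therefore give $f_\omega\in\cC_G$ when $c$ is small. Two data distributions whose indices differ only in $\omega_i$ have Kullback--Leibler divergence $na_i^2v_i/(2\varsigma^2)\le1/2$. Assouad's argument \citep[Section 2.7.2]{tsybakov}, which adds the two-point bounds over the disjoint supports, gives
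\[
\inf_{\hat f}\max_\omega R(\hat f,f_\omega)\gtrsim\sum_{i=1}^Na_i^2v_i\gtrsim\min\{h^{2\beta},N_G(h)/n\}.
\]

Let $h_*$ be the smallest number of the form $2^{-j}$, $j\ge0$, with $h_*^{2\beta}\ge N_G(h_*)/n$. It exists because $N_G(1)=1$ and $N_G\ge1$. Then $\rho_n(G)\le2h_*^{2\beta}$, while at $h=h_*/2$ the minimum above equals $(h_*/2)^{2\beta}$.
\end{proof}

\begin{remark}\label{rem:gap}
The term $n^{-1+\alpha}$ matters only for groups that are transitive or nearly so. If $(X,\Delta_G)$ has diameter at least $\delta_0$, connectedness gives $N_G(h)\ge\delta_0/h$. Then $\rho_n(G)\gtrsim n^{-2\beta/(2\beta+1)}$, and taking $\alpha=1/(2\beta+1)$ absorbs the term. For these groups, Theorems \ref{thm:erisk} and \ref{thm:lower} match up to a constant that depends on $G$ only through $\delta_0$.

In general, no estimator can avoid an additional term. On the circle with uniform design, consider the functions $a\cos(j\vartheta)$ for $m\le j<2m$, where $a^2=c\log n/n$ and $m\asymp(n/\log n)^{1/(2\beta)}$. For small $c$, the $j$th function lies in $\cC_{\mathbb Z_j}$, and $\rho_n(\mathbb Z_j)\lesssim(\log n)^{1/(2\beta+1)}/n$. The functions are orthogonal, so Fano's inequality forces a risk of order at least $\log n/n$ at one of them.
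\end{remark}

\section{Intrinsic deep neural networks (iDNNs) under unknown symmetry}
\label{sec:i}

\subsection{The iDNN architecture on a Riemannian manifold}

Give $M$ a smooth Riemannian metric, which need not be invariant under $H$. Fix base points $o_1,\dots,o_{k_0}$, and identify their tangent spaces with $\R^d$. Let $\tau_1,\dots,\tau_{k_0}$ be nonnegative Borel functions with sum one. On $M_k=\{\tau_k>0\}$, let $\log_{o_k}$ be a bounded Borel map with $\exp_{o_k}(\log_{o_k}x)=x$. The iDNN class of \citep{fang} is
\[
\cF_{iDNN}(L,P,S,B)=\Big\{\sum_{k=1}^{k_0}\tau_k\cdot(\tilde f_k\circ\log_{o_k}):\ \tilde f_k\in\cF(L,P,S,B)\Big\}.
\]
Our assumptions hold for a partition of unity subordinate to normal charts, as used there.

\begin{remark}
They also hold with $k_0=1$, the tangential network (tDNN) of \citep{fang}. By the Hopf--Rinow theorem, $\exp_{o_1}$ maps a closed ball onto $M$, so it has a bounded Borel right inverse. This inverse has discontinuities on the cut locus, but the proofs use only the smoothness of $\exp_{o_1}$. A single tangent space is therefore enough for the optimal rates.
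\end{remark}

\subsection{Approximation analysis for iDNNs}

The network in each chart can first compute the equivariant embedding, and then proceed as before.

\begin{theorem}\label{thm:iapprox}
Let $G$, $f$, $P_x$ and $h$ be as in Theorem \ref{thm:eapprox}. There are networks $\tilde f_1,\dots,\tilde f_{k_0}$ satisfying \eqref{eq:size}, and a set of $P_x$-measure $O(h^{2\beta})$, outside which
\[
|\tilde f_k(\log_{o_k}x)-f(x)|\lesssim h^\beta\qquad\text{whenever }x\in M_k.
\]
In particular, the corresponding iDNN is within $O(h^\beta)$ of $f$ outside this set.
\end{theorem}

\begin{proof}
Let $F$ be the invariant extension from the proof of Theorem \ref{thm:eapprox}. The map $\iota\circ\exp_{o_k}$ is smooth on $\R^d$. By Lemma \ref{lem:blocks}(b), a network $\tilde\Phi_k$ approximates it within $h^{\max(\beta,1)}$ on a cube containing $\log_{o_k}(M_k)$. For $x\in M_k$, the point $z=\tilde\Phi_k(\log_{o_k}x)$ lies in $X^h$, and $F(z)=f(x)+O(h^\beta)$.

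Apply Proposition \ref{prop:core} to the image of $P_x|_{M_k}$ under $x\mapsto z$, and compose with $\tilde\Phi_k$ to obtain $\tilde f_k$. Take the union of the $k_0$ exceptional sets. The last claim holds because the iDNN is, at each point, a convex combination of these approximations.
\end{proof}

\subsection{Statistical risk analysis for iDNNs}

Define $\hat f_{iDNN}$ by \eqref{eq:erm}, where $\bar\cF_{L,S}$ is now $\cF_{iDNN}(L,n,S,1)$ with each $\tilde f_k$ clipped to $[-1,1]$.

\begin{theorem}\label{thm:irisk}
Assume \eqref{eq:model}, and let $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\varsigma$ and the charts. Then \eqref{eq:main} and \eqref{eq:sum} hold for $\hat f_{iDNN}$, with constants that may also depend on the charts.
\end{theorem}

\begin{proof}
The sup distance between two iDNNs is at most the largest sup distance between their component networks on the bounded sets $\log_{o_k}(M_k)$. Hence $\bar\cF_{L,S}$ has a $1/n$-net of log-cardinality $O(k_0SL\log n)$, and \eqref{eq:oracle} holds for $\hat f_{iDNN}$.

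Choose the $h_j$ as in the proof of Theorem \ref{thm:erisk}, and apply Theorem \ref{thm:iapprox} to each $f_j$. In each chart, add the $\ell$ networks and clip. Outside the exceptional sets, every clipped network with $\tau_k(x)>0$ differs from $f_0(x)$ by at most
\[
\Big|f_0(x)-\sum_jf_j(x)\Big|+C\sum_jh_j^\beta.
\]
The same bound holds for their convex combination, and on the exceptional sets the error is at most $2$. The bounds on $L$ and $S$ are unchanged, so \eqref{eq:oracle} gives the result.
\end{proof}

\section{Examples}
\label{sec:ex}

For a fixed group $G$, let $d_G=d-\max_x\dim(Gx)$. Then $N_G(h)\asymp h^{-d_G}$, with constants that depend on $G$. The upper bound follows from \eqref{eq:product} and an orbit of maximal dimension. The lower bound follows by packing a slice through a principal orbit. When $d_G\ge1$, both estimators therefore attain the rate $n^{-2\beta/(2\beta+d_G)}$.

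\subsection{Sphere}

Let $M=S^d$ with $d\ge2$, and let $H=O(d+1)$. By \citep{gllm}, the diameter of $S^d/G$ is either zero or at least a universal positive constant. By Remark \ref{rem:gap}, under the assumptions of Theorem \ref{thm:lower},
\begin{equation}\label{eq:exact}
\sup_{f_0\in\cC_G}R(\hat f_{eDNN},f_0)\asymp\sup_{f_0\in\cC_G}R(\hat f_{iDNN},f_0)\asymp\inf_{\hat f}\sup_{f_0\in\cC_G}R(\hat f,f_0)\asymp\rho_n(G),
\end{equation}
uniformly over all $n\ge2$ and all nontransitive closed subgroups $G$.

For instance, let $G$ be the group of $m$-fold rotations of $S^2$ about an unknown axis. Then $m_G(h)\asymp\min(m,1/h)$, and \eqref{eq:product} gives
\[
\rho_n(G)\asymp(mn)^{-\frac{2\beta}{2\beta+2}}+n^{-\frac{2\beta}{2\beta+1}},
\]
uniformly in $m$. The symmetry multiplies the effective sample size by $m$ until $m\asymp n^{1/(2\beta+1)}$. From that point on, the finite group removes a full dimension.

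\subsection{The planar shape}

The space of planar shapes with $k\ge3$ landmarks is $\Sigma_2^k=S^{2k-3}/SO(2)$, of dimension $2k-4$. Let $J$ be the Veronese--Whitney embedding, and let $H=U(k-1)$ act on centered configurations. Each $\Sigma_2^k/G$ is a quotient of $S^{2k-3}$ by a group of isometries, so \eqref{eq:exact} holds here too. If $f_0$ depends only on the moduli of the coordinates in an unknown unitary basis, then $d_G=k-2$. If it depends only on the Procrustes distance to an unknown template, then $d_G=1$.

By \eqref{eq:sum}, a sum of a fixed number of functions of the second kind, with different templates, is also learned at the rate $n^{-2\beta/(2\beta+1)}$. Such a sum may have no symmetry of its own, in which case symmetrizing an estimator cannot help.

\subsection{Symmetric positive definite matrices (SPD)}

The manifold $\mathrm{SPD}(p)$, of dimension $d=p(p+1)/2$, is not compact, but the upper bound extends to compactly supported $P_x$. Let $J$ be the matrix logarithm, and let $H=O(p)$ act by conjugation. Multiply $f_0\circ J^{-1}$ by a smooth radial cutoff equal to one on the image of the support. Inverse stereographic projection is a smooth equivariant map $\Phi$ from the symmetric matrices into a $d$-sphere. It carries this product to a $G$-invariant $\beta$-H\"older function on the sphere, which vanishes near the pole.

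The proofs of Theorems \ref{thm:eapprox} and \ref{thm:erisk} apply with this $\Phi$ and with $X$ the sphere. The constants, including $\kappa_0$, now depend on a bound for the support. If $f_0$ depends only on the eigenvalues, the risk is $O(n^{-2\beta/(2\beta+p)})$. For diffusion tensors, the dimension in the exponent falls from six to three.

\section{Discussion}
\label{sec:d}

The risk of eDNNs and iDNNs is governed by the packing numbers of the orbit space of the regression function. Up to a term $n^{-1+o(1)}$, networks that are given no symmetry attain the minimax rate of estimators that know it.

Some limitations remain. Like \citep{fang}, we study global minimizers and do not analyze a training algorithm. Our approximation bounds hold outside a set of small measure rather than in the sup norm. The constants are uniform over the subgroups of $H$, but not over all actions or dimensions. Finally, for nearly transitive groups, our bounds place the worst-case additive price of adaptation between $\log n/n$ and $n^{-1+o(1)}$, and we have not determined it exactly.

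\end{document}
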